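# A Comparison Proof of Convergence for Least-Squares Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bradtke and Barto's theorems that Least-Squares TD (LS TD) converges with probability 1 on absorbing and ergodic Markov chains. One argument covers both kinds of chain, including undiscounted absorbing chains. Raising and lowering every reward by ε produces two value functions whose cumulative TD errors eventually have opposite signs at every state. A maximum principle then shows that the LS TD estimate exists and lies between these two functions. The proof needs no stationary distribution, no convergence of transition frequencies, and no limit of matrices, and it quotes no limit theorem. The same comparison identifies the limit of Recursive Least-Squares TD when there are extraneous features.

**Keywords:** Reinforcement learning, Temporal Difference Methods, Least-Squares, Maximum Principle

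## 1. Introduction

Temporal difference (TD) methods (Sutton, 1988) estimate the value function of a Markov chain from observed transitions and rewards. Algorithm LS TD (Bradtke & Barto, 1996) does so by solving a linear system built from all the data seen so far. Bradtke and Barto's main result, their Theorems 1 and 2, is that the solution converges with probability 1 to the true parameter vector when the feature vectors form a basis. The usual proofs find the limit of the normalized system, show that this limit is nonsingular, and pass to the limit through a matrix inverse.

We show that these three steps are unnecessary. The LS TD estimate is the function whose TD errors sum to zero at every state. A function whose sums are all negative lies above it, and a function whose sums are all positive lies below it. It is therefore enough to find two functions, close to the value function, whose TD errors drift in opposite directions. Adding ±ε to the rewards supplies them. The argument rests on three lemmas of a few lines each, all proved here.

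Sections 2 and 3 describe the chains and the algorithm, and Section 4 reviews earlier proofs and the sources of our ideas. Section 5 contains the proof, followed by an application to the recursive algorithm. Section 6 compares the proof with its predecessors.

## 2. Markov Chains and Value Functions

Consider a Markov chain $X_0,X_1,\dots$ on a finite set $X$, with transition probabilities $P(x,y)$, rewards $R(x,y)$, and discount factor $\gamma$. We treat two cases.

- An *absorbing* chain has a set $\mathcal T$ of absorbing states that can be reached from every state. Rewards within $\mathcal T$ are zero, and $0\le\gamma\le1$.
- In an *ergodic* chain every state can be reached from every other, and periodicity is allowed. Here $\mathcal T=\emptyset$ and $0\le\gamma<1$.

Let $\mathcal N=X\setminus\mathcal T$, which we take to be nonempty. We regard functions on $\mathcal N$ as vectors and extend them by zero to $\mathcal T$. An inequality such as $f<g$ means that $f(x)<g(x)$ for every $x\in\mathcal N$.

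The only fact we need about Markov chains is the following standard one, proved in Appendix A.

**LEMMA 1** *If a set $U$ can be reached from every state of a finite Markov chain, then, from any start, the time to reach $U$ has finite mean, and $U$ is visited infinitely often with probability 1.*

Let $\tau$ be the time at which the chain enters $\mathcal T$, with $\tau=\infty$ in the ergodic case. The value function and the discounted lifetime are

$$V(x)=E_x\sum_{j<\tau}\gamma^jR(X_j,X_{j+1}),\qquad h(x)=E_x\sum_{j<\tau}\gamma^j .$$

On $\mathcal N$ we have $1\le h<\infty$, because either $\gamma<1$ or Lemma 1 applies with $U=\mathcal T$. Hence $|V|\le h\max|R|$ is finite too.

For a real number $c$, put

$$W_c=V+ch .$$

This is the value function obtained by adding $c$ to the reward of every transition out of $\mathcal N$. Conditioning on the first transition gives

$$W_c(x)=\sum_{y\in X}P(x,y)\,[R(x,y)+c+\gamma W_c(y)],\qquad x\in\mathcal N. \tag{1}$$

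## 3. The LS TD Algorithm

Table 1 collects the notation for the algorithm.

*Table 1.* Notation for LS TD.

| Symbol | Meaning |
|---|---|
| $x_k,\ y_k,\ r_k$ | origin, destination, and reward $R(x_k,y_k)$ of the $k$-th observed transition |
| $\mathcal F_k$ | the history $x_1,y_1,\dots,x_{k-1},y_{k-1},x_k$ |
| $S$ | the distribution of start states for an absorbing chain |
| $\phi_x$ | the feature vector of state $x$, of length $m$; it is zero for $x\in\mathcal T$ |
| $\Phi$ | the matrix with rows $\phi_x'$, $x\in\mathcal N$ (a prime denotes transposition) |
| $\theta^*$ | the true parameter vector, which satisfies $\Phi\theta^*=V$ |

Given $\mathcal F_k$, the state $y_k$ is drawn from $P(x_k,\cdot)$. For an ergodic chain, $x_1$ is arbitrary and $x_{k+1}=y_k$. An absorbing chain is run in trials, each of which starts from $S$ and ends on entering $\mathcal T$. In this case every state is assumed accessible from $S$.

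In both cases, with probability 1,

$$\text{each }x\in\mathcal N\text{ equals }x_k\text{ for infinitely many }k. \tag{2}$$

For an ergodic chain this is Lemma 1 with $U=\{x\}$. For an absorbing chain, apply the lemma to the chain that jumps from $\mathcal T$ to a state drawn from $S$. That chain can reach $x$ from anywhere by way of $\mathcal T$, and its steps out of $\mathcal N$ are the observed transitions.

After every transition, LS TD computes $\theta_t=A_t^{-1}b_t$ if the inverse exists, where¹

$$A_t=\sum_{k=1}^t\phi_{x_k}(\phi_{x_k}-\gamma\phi_{y_k})',\qquad b_t=\sum_{k=1}^t\phi_{x_k}r_k .$$

For a function $f$ on $\mathcal N$, define its *TD error* at step $k$ and its *cumulative TD error* at state $x\in\mathcal N$ by

$$d_k(f)=r_k+\gamma f(y_k)-f(x_k),\qquad D_t(f)(x)=\sum_{k\le t:\ x_k=x}d_k(f).$$

Grouping the terms of $A_t$ and $b_t$ by the value of $x_k$ gives, for every $\theta$,

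$$b_t-A_t\theta=\Phi'D_t(\Phi\theta). \tag{3}$$

In the same notation, (1) says that

$$E[\,d_k(W_c)\mid\mathcal F_k\,]=-c. \tag{4}$$

## 4. Previous Convergence Results for LS TD

Bradtke and Barto (1996) use the convergence of visit frequencies and transition frequencies to find the limits of $A_t/t$ and $b_t/t$ (their Lemma 5). They then check, separately for the two kinds of chain, that the limiting matrix is invertible. Nedić and Bertsekas (2003) prove convergence for discounted problems with eligibility traces, and Yu (2010) treats off-policy sampling. Both also work by finding the limits of the coefficients.

The simplest earlier route we know uses certainty equivalence. When the features form a basis, the LS TD estimate is the value function of the empirical Markov chain (Boyan, 2002; Grünewälder & Obermayer, 2011; see Sutton, 1988, for batch TD). The successors observed at a given state are independent and identically distributed, so the strong law of large numbers shows that the empirical chain converges. Invertibility of the limiting system and continuity of matrix inversion finish the proof.

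When $\gamma<1$, a contraction estimate can replace continuity. Such estimates appear in the finite-sample analyses of Lazaric, Ghavamzadeh, and Munos (2010), whose pathwise bound needs no stationary distribution, and of Pananjady and Wainwright (2021). Their bounds involve $1/(1-\gamma)$ and do not cover undiscounted absorbing chains.

The ingredients of our proof are classical.

- Locating the root of a monotone estimating equation by its signs on either side of the true value goes back at least to Huber (1964); see van der Vaart (1998, Lemma 5.10). Our proof is a vector version of that argument.
- Lemma 3 is a discrete maximum principle. Its use with a barrier function follows the error analysis of finite difference schemes (Gerschgorin, 1930; Collatz, 1952).
- The function $h$ is the usual weight in the contraction theory of stochastic shortest path problems (Bertsekas & Tsitsiklis, 1996, Chapter 2).
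- Lemma 2 is proved by the standard exponential drift calculation (see, for example, Hajek, 1982).

Zurek and Chen (2026) recently used monotonicity of a scalar Bellman residual to bracket a deviation term, in order to obtain sharp sample complexity bounds. Our contribution is the combination of the ingredients above into a proof of the LS TD theorems, which we have not seen elsewhere. The proof assumes none of the results cited in this section.

## 5. A Comparison Approach to Convergence

We need one probabilistic lemma and one deterministic lemma. Both are proved in Appendix A.

### 5.1. *Sums with Negative Drift*

A sum of bounded terms with negative conditional means tends to $-\infty$, even if the terms are selected on the basis of the past.

**LEMMA 2** *Let $\epsilon>0$ and $B$ be constants. Suppose that for every $k$, (1) $I_k\in\{0,1\}$ is determined by $\mathcal F_k$; (2) $\xi_k$ is determined by $\mathcal F_{k+1}$ and $|\xi_k|\le B$; and (3) $E[\xi_k\mid\mathcal F_k]\le-\epsilon$. If $I_k=1$ infinitely often with probability 1, then $\sum_{k\le t}I_k\xi_k\to-\infty$ with probability 1.*

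### 5.2. *Comparing Cumulative TD Errors*

The function with the larger cumulative TD errors is the smaller function. This holds for every list of transitions, so it does not matter whether time $t$ falls in the middle of a trial.

**LEMMA 3** *For any $0\le\gamma\le1$ and any functions $f$ and $g$ on $\mathcal N$, if $D_t(f)>D_t(g)$, then $f<g$.*

### 5.3. *Convergence of Algorithm LS TD*

The following are Bradtke and Barto's two theorems. We make explicit that the estimate is eventually defined, and we allow $\gamma=0$ in the second.

**THEOREM 1 (ABSORBING CHAINS)** *Run LS TD in trials on an absorbing chain. Suppose that (1) every state is accessible from $S$; (2) rewards within $\mathcal T$ are zero; (3) the vectors $\phi_x$, $x\in\mathcal N$, are linearly independent; (4) $\phi_x=0$ on $\mathcal T$; (5) $m=|\mathcal N|$; and (6) $0\le\gamma\le1$. Then $\theta^*$ is finite and, with probability 1, $A_t$ is invertible for all large $t$ and $\theta_t\to\theta^*$.*

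**THEOREM 2 (ERGODIC CHAINS)** *Run LS TD on an ergodic chain from any initial state. Suppose that (1) the vectors $\phi_x$, $x\in X$, are linearly independent; (2) $m=|X|$; and (3) $0\le\gamma<1$. Then the conclusions of Theorem 1 hold.*

**Proof of Theorems 1 and 2:** In both cases $\Phi$ is invertible, so $\theta^*=\Phi^{-1}V$ is finite.

Fix $\epsilon>0$. For each $x\in\mathcal N$, let $I_k$ be the indicator of $x_k=x$. By (2) and (4), Lemma 2 applies to the bounded sequences $\xi_k=d_k(W_\epsilon)$ and $\xi_k=-d_k(W_{-\epsilon})$. Thus, with probability 1, at every state,

$$D_t(W_\epsilon)\to-\infty\qquad\text{and}\qquad D_t(W_{-\epsilon})\to+\infty. \tag{5}$$

Take any $t$ so large that $D_t(W_\epsilon)<0<D_t(W_{-\epsilon})$.

Suppose that $A_tu=0$. By (3), adding a multiple of $\Phi u$ to a function does not change its cumulative TD errors. Lemma 3 therefore gives $W_{-\epsilon}+s\Phi u<W_\epsilon$ for every real $s$, which forces $\Phi u=0$ and hence $u=0$. So $A_t$ is invertible.

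Now (3) gives $D_t(\Phi\theta_t)=0$, and two applications of Lemma 3 yield

$$V-\epsilon h\;<\;\Phi\theta_t\;<\;V+\epsilon h .$$

Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that, with probability 1, $\Phi\theta_t\to V$ and hence $\theta_t\to\theta^*$. ■

### 5.4. *Algorithm RLS TD and Extraneous Features*

This section is an application and is not needed for Theorems 1 and 2. Recursive Least-Squares TD (RLS TD) starts from a vector $\theta_0$ and a symmetric positive definite matrix $C_0$. As long as its recursion does not divide by zero, its estimate satisfies

$$(C_0^{-1}+A_t)\theta_t=C_0^{-1}\theta_0+b_t \tag{6}$$

(Bradtke & Barto, 1996, Section 5.4). This equation makes sense even when there are more features than states.

**COROLLARY 1** *Assume the conditions of Theorem 1 or 2, but allow any $m\ge|\mathcal N|$. Let $G=\Phi C_0\Phi'$. With probability 1, any sequence $\theta_t$ satisfying (6) converges to*

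$$\theta_0+C_0\Phi'G^{-1}(V-\Phi\theta_0).$$

**Proof of Corollary 1:** The rows of $\Phi$ are independent, so $G$ is invertible. Put $f_t=\Phi\theta_t$. By (3) and (6),

$$\theta_t-\theta_0=C_0\Phi'D_t(f_t),\qquad\text{and hence}\qquad D_t(f_t)=G^{-1}(f_t-\Phi\theta_0).$$

It thus suffices to show that $s_t=\max_{x\in\mathcal N}|f_t(x)-V(x)|/h(x)$ tends to zero. The second equation gives a constant $K>0$ such that $|D_t(f_t)|\le K(1+s_t)$ at every state and time.

Write $D_t(W_c)=a_t-c\,\ell_t$, where the vectors $a_t$ and $\ell_t$ do not depend on $c$. Fix a rational $\epsilon>0$. Statement (5) does not involve the features, and it gives $\epsilon\ell_t-|a_t|>K(1+\epsilon)$ for all large $t$. If $s=s_t\ge\epsilon$ at such a time, then

$$s\ell_t-|a_t|\;\ge\;\frac s\epsilon\,(\epsilon\ell_t-|a_t|)\;>\;K(1+s).$$

It follows that $D_t(W_s)<D_t(f_t)<D_t(W_{-s})$. Lemma 3 now gives $|f_t-V|<sh$, contrary to the definition of $s_t$. Hence $s_t<\epsilon$ for all large $t$. ■

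The limit satisfies $\Phi\theta=V$, and it equals $\theta^*$ when $m=|\mathcal N|$. Bradtke and Barto (1996, Section 5.5) state without proof that RLS TD converges when there are extraneous features, to a limit that depends on the order of the visits. The corollary confirms the convergence but shows that, for given $\theta_0$ and $C_0$, the limit does not depend on that order.

## 6. Choosing a Proof

All three proofs in Table 2 use the facts that $V$ is finite and that every state is visited infinitely often. The table lists what each needs beyond this.

*Table 2.* Further ingredients of three proofs.

| Part | Bradtke and Barto | Certainty equivalence | This paper |
|---|---|---|---|
| Probability | limits of visit frequencies for each kind of chain; limits of transition frequencies | independence of the successors of a state; the strong law | Lemma 2 |
| Algebra | limiting matrix and vector; a rank argument for each kind of chain; continuity of inversion | the empirical chain; invertibility of $I-\gamma P$ on $\mathcal N$; continuity of inversion | Lemma 3 |

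The certainty equivalence argument is also brief if its ingredients are quoted, so the fair comparison is between complete arguments. Lemma 2 is a one-sided law of large numbers for bounded terms, and it could be used to prove that transition frequencies converge. One would then still have to form the empirical chain, show that its limit gives a nonsingular system, and carry the limit through the inverse. Applying the lemma directly to the TD errors of $W_{\pm\epsilon}$ removes these steps. What remains is one inequality at the maximum of a function, which gives both existence and convergence of the estimate and makes no exception for $\gamma=1$.

The proof does not establish convergence of the empirical chain in disguise, because it also works when that convergence fails. It uses the data only through (2), (4), and the boundedness of the rewards. Consider a finite discounted decision process whose controller visits every state infinitely often and always takes an optimal action, breaking ties by any rule based on the past. Then (4) holds, with $V$ the optimal value function and $h=1/(1-\gamma)$, so LS TD converges. Yet if two tied actions have different transition probabilities and are used in alternating blocks of rapidly growing length, the transition frequencies have no limit.

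The older method remains the appropriate one when there are fewer features than states, a case outside Theorems 1 and 2. There $\Phi'D_t(f)=0$ does not imply $D_t(f)=0$, and our comparison does not apply.

## 7. Conclusion

We proved both convergence theorems for LS TD by trapping the estimate between the value functions for the rewards $R-\epsilon$ and $R+\epsilon$. A drift calculation fixes the signs of their cumulative TD errors, and a maximum principle turns those signs into bounds on the estimate.

The proof applies unchanged to bounded random rewards whose conditional mean, given the past and the current transition, is $R(x_k,y_k)$; one only adds past rewards to $\mathcal F_k$. It also applies to any rule that selects the state $x_k$ on the basis of the past and satisfies (2). Bradtke and Barto mention such sampling schemes under the assumption that the selected states have a positive limiting distribution, and that assumption can be dropped.

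## Appendix A. Proofs of Lemmas

**Proof of Lemma 1:** For each state, choose a path into $U$ that has positive probability. Let $L\ge1$ bound the lengths of these paths, and let $p>0$ be the least of their probabilities. By the Markov property, the chain avoids $U$ at all of the times $n,\dots,n+jL$ with probability at most $(1-p)^j$. Taking $n=0$ and summing over $j$ bounds the mean time to reach $U$ by $L/p$. Letting $j\to\infty$ shows that, for every $n$, there is with probability 1 a visit to $U$ at or after time $n$. ■

**Proof of Lemma 2:** The conditions imply $\epsilon\le B$. Put $\beta=\epsilon/(2B^2)$ and $\delta=\epsilon^2/(4B^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$E[e^{\beta\xi_k}\mid\mathcal F_k]\le1-\beta\epsilon+\beta^2B^2=1-\delta .$$

Let $Z_t=\exp\big(\beta\sum_{k\le t}I_k\xi_k\big)$, so that $Z_0=1$. Both $I_k$ and $Z_{k-1}$ are determined by $\mathcal F_k$, and therefore

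$$\delta\,E[I_kZ_{k-1}]\le E[Z_{k-1}]-E[Z_k].$$

Summing gives $E\sum_kI_kZ_{k-1}\le1/\delta$, so $I_kZ_{k-1}\to0$ with probability 1. But $Z_t=I_kZ_{k-1}$ when $k$ is the first index after $t$ with $I_k=1$. Hence $Z_t\to0$, which is the assertion. ■

**Proof of Lemma 3:** Suppose that the maximum $M$ of $f-g$ over $\mathcal N$ is nonnegative, and let it be attained at $x$. Since $f-g$ vanishes on $\mathcal T$, it is at most $M$ on all of $X$. Every transition with $x_k=x$ therefore satisfies

$$d_k(f)-d_k(g)=\gamma\,(f-g)(y_k)-M\le\gamma M-M\le0 .$$

Summing over these transitions gives $D_t(f)(x)\le D_t(g)(x)$, a contradiction. ■

## Notes

1. This is equation (11) of Bradtke and Barto (1996) with the two factors $1/t$ cancelled. Our $\phi_{y_k}$ is their $\phi_{k+1}$. We use a separate symbol for the destination because, at the end of a trial, it is the absorbing state and not the next start state.
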